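# How Many Weighted Least Squares Fits Does Adaptive Regression Need? Gaussian Covariates and Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

*The kernel density-based regression estimate of Yao and Zhao is computed by iterated weighted least squares. We ask how accurate any such iteration can be after $k$ fits. We assume $p$ standard Gaussian covariates and independent log-concave errors with mean zero and variance one. A procedure sees the responses, but learns about the design only through the coefficients and fitted values of its fits. It may choose any working responses and any positive semidefinite weight matrices of rank at least $2p$. For $k<p$ we prove a finite-sample lower bound, given by a recursion in the Hellinger distance, that holds even if the error density is known. For fixed $p$, one algorithm that does not use the error density attains its order. With uniform errors and fixed $p$, the optimal error is of order $n^{-1+2^{-k}}$ for $k<p$ and $n^{-1}$ for $k\ge p$. With uniform errors and $p$ at most a power of $\log n$, the oracle rate takes $\min\{p,(1+o(1))\log_2\log n\}$ fits.*

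**Keywords** Adaptive estimation; EM algorithm; Iteratively reweighted least squares; Log-concave density; Minimax lower bound.

**Mathematics Subject Classification** 62J05; 62C20; 68Q17.

## 1. Introduction

Consider the linear model

$$y=X\beta+\epsilon, \tag{1.1}$$

where $X$ is an $n\times p$ matrix with rows $x_i^T$ and the errors are independent with density $f$. Least squares can be far less accurate than an *oracle* estimate that uses $f$. Adaptive estimates try to close this gap by learning $f$ from the data (Stone, 1975; Bickel, 1982; Yuan and De Gooijer, 2007).

Yao and Zhao (2013) maximize a kernel likelihood built from initial residuals. Their EM algorithm exhibits this estimate, the KDRE, as iterated weighted least squares. Their theory concerns densities with finite Fisher information, but their simulations also include uniform errors. There the efficiency of the slope relative to least squares grows from 1.26 at $n=30$ to 3.01 at $n=600$, and the oracle rate is $1/n$. This raises the question of how much a better E-step could achieve with a few fits.

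In regular models, one correction of a root-$n$ consistent estimate is enough (Bickel, 1975). Janssen et al. (1985) and He and Portnoy (1992) give rates for particular one-step, two-step and reweighted estimates. For irregular errors, adaptive rates have been obtained by Kao et al. (2024), Compton and Valiant (2025), Wang and Gao (2026), and Compton and Schramm (2026), with no restriction on the number of fits.

The closest lower bound we know is that of Celentano et al. (2020). They describe the best error of first-order methods by a scalar recursion, for Gaussian designs with $n/p$ converging to a constant. Their methods apply Lipschitz maps row by row and multiply by $X$ or $X^T$ a fixed number of times. This does not cover the exact solution of a weighted least squares problem, which can itself require many such products (Braverman et al., 2020). Nor does it cover $n/p\to\infty$, where irregular errors change the rate.

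In this article each fit is solved exactly, and the computation between fits is unrestricted. For standard Gaussian covariates, standardized log-concave errors and weight matrices of rank at least $2p$, we prove the following.

1. For fixed $k<p$, the minimax error after $k$ fits has the order of the $k$th iterate of an explicit map. The lower bound allows $f$ to be known, and the upper bound does not use it.
2. For uniform errors and fixed $p$, no procedure reaches the oracle rate before its $p$th fit. By then it could have reconstructed the whole design matrix.
3. For every such $f$, about $\log_2\log(n/p)$ fits reach the limit of the recursion up to a constant factor. For uniform errors this count is asymptotically sharp when $p$ lies between $\log_2\log n$ and a power of $\log n$.

Section 2 defines the procedures and states both bounds. Section 3 evaluates them for particular densities, and Sec. 4 lists what remains open. All proofs are in the Appendix.

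## 2. Estimation with a Limited Number of Fits

### 2.1. *The Class of Procedures*

A *$k$-fit procedure* observes $y$ and may use independent random numbers. At step $j=1,\dots,k$ it chooses a vector $z_j\in\mathbb R^n$ and a positive semidefinite $n\times n$ matrix $W_j$. The matrix must have rank at least $2p$, with $X^TW_jX$ almost surely invertible. The procedure then receives

$$b_j=\operatorname*{argmin}_b\,(z_j-Xb)^TW_j(z_j-Xb)\qquad\text{and}\qquad Xb_j. \tag{2.1}$$

Each choice, and the final estimate $\hat\beta$, may be any measurable function of what has been observed so far. The weights need not be diagonal and may be arbitrarily ill-conditioned.

Both EM algorithms of Yao and Zhao (2013) are of this kind when started from least squares. Write $p_{il}$ for their E-step probabilities and $\tilde\epsilon_l$ for the initial residuals.

- The M-step of the KDRE has $W=I$ and $z_i=y_i-\sum_{l\ne i}p_{il}\tilde\epsilon_l$.
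- The M-step of their pairwise variant KDRE1 has $z=y$ and $W=\sum_{l\ne i}p_{il}(e_i-e_l)(e_i-e_l)^T$. Here the $e_i$ are coordinate vectors, and $W$ has rank $n-1$.

Residuals can be computed at any linear combination of the $b_j$. Hence changing the kernel or bandwidth, refreshing the residuals, line searches and extrapolation all stay within the class. So do Newton steps for a loss with positive second derivative.

Let $|\cdot|$ denote the Euclidean norm. Define $\mathcal R_k$ as the infimum of all $r$ for which some $k$-fit procedure, allowed to depend on $f$, satisfies

$$\sup_\beta \Pr\nolimits_\beta(|\hat\beta-\beta|>r)\le 1/3 .$$

Define the oracle error $\mathcal R_\infty$ in the same way for estimates that see all of $(X,y)$.

If we run $p$ unweighted fits with independent Gaussian vectors $z_j$, the $b_j$ are linearly independent and (2.1) determines $X$. Thus $\mathcal R_k=\mathcal R_\infty$ for $k\ge p$.

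### 2.2. *The Lower Bound*

Put $H^2(t)=\int\{\sqrt{f(u+t)}-\sqrt{f(u)}\}^2du$. For $N>0$ define

$$\tau_0(N)=\frac14,\qquad \tau_{j+1}(N)=\frac{\tau_j(N)}{\max\{1,\sqrt N\,H(\tau_j(N))\}}. \tag{2.2}$$

**Theorem 2.1.** *Assume C1–C2 in the Appendix (standard Gaussian covariates; log-concave errors with mean zero and variance one). There is an absolute constant $C$ such that, for $1\le k<p$,*

$$\mathcal R_k\ge C^{-k^2}\sqrt p\;\tau_k(n). \tag{2.3}$$

**Remark 2.1.** The classical two-point bound is of order $\omega(n)$, where $\omega(N)$ solves $NH^2(\omega)=1$. This is the level at which (2.2) stops decreasing. The recursion expresses that one fit, started at accuracy $\tau$, gains at most a factor of order $\sqrt nH(\tau)$.

**Remark 2.2.** The constant does not depend on $f$. The theorem therefore also applies to smooth densities that vary with $n$, such as slightly smoothed uniform densities.

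### 2.3. *Computations: A Matching Algorithm*

The algorithm keeps an estimate $\hat\beta_j$ and a bandwidth $h_j$ that bounds its error. It builds a score from gaps between dyadic order statistics of the residuals. Wang and Gao (2026) relate such gaps to the Hellinger distance in the location model.

Put

$$\pi_j=2^{j-k}/10,\qquad m_j=\lfloor 2^{j-k-2}n\rfloor,\qquad \eta_j=\{p/(m_j\pi_j)\}^{1/2}.$$

Reserve two batches of $m_j$ observations for step $j$, with all batches disjoint. Let $C_1$ be a large absolute constant.

**Algorithm 2.1.** Let $\hat\beta_1$ be the least squares estimate from a batch of step 1, and let $h_1=C_1\eta_1$. For $j=2,\dots,k$, compute the residuals $r_i=y_i-x_i^T\hat\beta_{j-1}$ and carry out two steps.

**Score step.** Let $l_0=\lceil\log_2(2000/\pi_j)\rceil$ and $l_1=\lfloor\log_2m_j\rfloor$. Let $t_l$ be the $2^l$th smallest residual in the first batch, and put $w_l=\max(t_l-t_{l-1},h_{j-1})$. Define

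$$A=\sum_{l_0<l\le l_1}\frac{2^l}{m_jw_l^2},\qquad \varphi(t)=\sum_{l_0<l\le l_1}\frac1{w_l}\min\Big\{1,\frac{(t_l-t)_+}{w_l}\Big\}. \tag{2.4}$$

Repeat this with the negated residuals. If that gives a larger $A$, use that $A$ and the corresponding function $t\mapsto\varphi(-t)$. Set $h_j=\min(h_{j-1},C_1\eta_j/\sqrt A)$.

**Fit step.** Let $\hat D$ be the average of $\varphi'(r_i)$ over the second batch. If $h_j=h_{j-1}$ or $\hat D=0$, keep $\hat\beta_j=\hat\beta_{j-1}$. Otherwise regress $\varphi(r_i)/\hat D$ on $x_i$ over that batch, and add the coefficient vector to $\hat\beta_{j-1}$.

**Theorem 2.2.** *Assume C1–C2. There is an absolute constant $C$ such that, for $k\ge1$ and $n\ge C^kp$, Algorithm 2.1 uses at most $k$ fits and satisfies*

$$\sup_\beta\Pr\nolimits_\beta\{|\hat\beta_k-\beta|>C\tau_k(n/p)\}\le1/3 .$$

For $n/p\ge80$ and $N\ge80$, Lemma A.1 gives

$$\tau_k(n/p)\le16p\,\tau_k(n),\qquad \tau_k(N)\le2N^{2^{-k}}\omega(N). \tag{2.5}$$

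By the first inequality, the two theorems yield $\mathcal R_k\asymp\tau_k(n)$ for fixed $k<p$ and large $n$, uniformly over all densities satisfying C2.

**Remark 2.3.** By the second inequality, $\lceil\log_2\log_2(n/p)\rceil$ fits give error $O(\omega(n/p))$ when $n/p$ is large. For symmetric $f$ this is the oracle order, by Theorem 1.8 of Compton and Schramm (2026). Their adaptive upper bound requires symmetry and loses logarithmic factors. On the other hand, it covers sub-Gaussian covariates, unknown scale and all confidence levels.

## 3. Examples

If $f$ has finite Fisher information, then $H(t)\asymp t$ and the first fit already has the oracle order. Now suppose that

$$H^2(t)\asymp t^\alpha\quad(0<t\le1/2),\qquad 1\le\alpha<2. \tag{3.1}$$

The uniform and exponential densities have $\alpha=1$, and the semicircle density has $\alpha=3/2$.

**Corollary 3.1.** *Assume C1–C2 and (3.1), with $f$ fixed, and let $n\to\infty$.*

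*(a) For fixed $p$ and $k\ge1$,*

$$\mathcal R_k\asymp n^{-\{1-(1-\alpha/2)^k\}/\alpha}\ \text{ if }k<p,\qquad \mathcal R_k\asymp n^{-1/\alpha}\ \text{ if }k\ge p.$$

*(b) Let $p$ be at most a fixed power of $\log n$. For every sufficiently large constant $C'$, the least $k\ge1$ with $\mathcal R_k\le C'(p/n)^{1/\alpha}$ is*

$$\min\Big\{p,\ (1+o(1))\frac{\log\log n}{\log\{2/(2-\alpha)\}}\Big\}.$$

**Table 1.** The exponent $a$ in $\mathcal R_k\asymp n^{-a}$, for Gaussian covariates and fixed $p\ge5$

| Error density | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\ge p$ |
|---|---|---|---|---|---|
| Normal | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| Semicircle | 1/2 | 5/8 | 21/32 | 85/128 | 2/3 |
| Uniform, exponential | 1/2 | 3/4 | 7/8 | 15/16 | 1 |

## 4. Summary

For Gaussian covariates in fixed dimension and log-concave errors, (2.2) gives the best order of accuracy available from $k<p$ weighted least squares fits. No change to the kernel, bandwidth or weights of the KDRE iteration can beat it, and knowing the error density does not help.

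Our bounds can differ by a factor $C^{k^2}\sqrt p$, so the sharp dependence on a growing dimension remains open. The proof uses the Gaussian law of the covariates and does not cover the bounded designs of Yao and Zhao (2013). It also does not cover weight matrices of rank below $2p$, or algorithms that read $X$ other than through (2.1).

## Appendix: Proofs

We use two conditions.

**C1.** The entries of $X$ are independent $N(0,1)$ variables, independent of $\epsilon$, and $n>2p$.

**C2.** The errors are independent with a common log-concave density $f$ of mean zero and variance one.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le C^kb$. Matrix norms $|\cdot|$ are Frobenius norms, and $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. Under C2 we have $f\le1$ (Lovász and Vempala, 2007, Lemma 5.5).

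**Lemma A.1.** *The function $H$ is nondecreasing and subadditive on $[0,\infty)$. For $0<s\le t\le1/2$,*

$$t^2/5\le H^2(t)\le2t,\qquad \frac{s}{2t}H(t)\le H(s)\le\sqrt{2s/t}\,H(t). \tag{A.1}$$

*For $N\ge80$ and $\tau_j=\tau_j(N)$,*

$$\tau_j\le\frac{\tau_{j-1}}{\sqrt NH(\tau_{j-1})}\le2\tau_j. \tag{A.2}$$

*Let $h_j\in(0,1/2]$, $\Gamma_j\ge1$ and $\lambda_j=\max(1,h_j/\tau_j)$. Then*

$$h_j\le\frac{\Gamma_jh_{j-1}}{\sqrt NH(h_{j-1})}\quad\text{implies}\quad\lambda_j\le4\Gamma_j\sqrt{\lambda_{j-1}}. \tag{A.3}$$

*Finally, (2.5) holds.*

*Proof.* Subadditivity is the triangle inequality, and it gives the lower bound on $H(s)$. Unimodality gives $H^2(t)\le\int|f(u+t)-f(u)|du\le2t$. Applying Cauchy–Schwarz to the difference of the two means gives $t^2\le(4+t^2)H^2(t)$.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $-\log(1-H^2/2)$ is convex. It is even, vanishes at zero, and lies between $H^2/2$ and $H^2$ on $[0,1/2]$. This proves monotonicity and the rest of (A.1).

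By (A.1) and induction, $\sqrt NH(\tau_j)\ge1/2$ for all $j$, which gives (A.2). Also by (A.1),

$$h/H(h)\le2\sqrt{\max(1,h/\tau)}\;\tau/H(\tau)\qquad(0<h,\tau\le1/2),$$

and (A.3) follows. Taking $N=n$, $h_j=\tau_j(n/p)$ and $\Gamma_j=\sqrt p$ gives the first part of (2.5). For the second part, (A.1) gives $\tau_{j+1}\le\sqrt{2\omega\tau_j}$ and $2\omega\ge1/N$. □

### A.1 Proof of Theorem 2.1

Fix a procedure, and draw $\beta$ from the uniform law $\Pi$ on the sphere of radius $\sqrt p$. Let $\mathcal T_j$ be everything observed after $j$ fits. Put $s_j=W_j(z_j-Xb_j)$ and

$$\mathcal A_j=\operatorname{span}(b_1,\dots,b_j),\quad\mathcal S_j=\operatorname{span}(s_1,\dots,s_j),\quad\mathcal E_j=\mathcal S_j^\perp,\quad\rho_j=\operatorname{dist}(\beta,\mathcal A_j).$$

The procedure knows $X$ on $\mathcal A_j$. Let $Y$ be the restriction of $X$ to $\mathcal A_j^\perp$, written in an orthonormal basis, and let $q=\dim\mathcal A_j^\perp$. By the normal equations, the columns of $Y$ lie in $\mathcal E_j$. We will show that $\rho_j$ cannot fall much faster than (2.2).

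We use partial regression several times. Write $X=(X_1,X_2)$ in an orthonormal basis, with the columns of $X_2$ in a subspace $\mathcal E$. For a fit $(W,z)$, put

$$\tilde W=W-WX_1(X_1^TWX_1)^{-1}X_1^TW,\qquad M=P_{\mathcal E}\tilde WP_{\mathcal E},\qquad\zeta=P_{\mathcal E}\tilde Wz.$$

Then $M$ is positive semidefinite. The coefficient $\theta$ of $X_2$ and the weighted residual $s$ satisfy

$$\begin{gathered}X_2^T(\zeta-MX_2\theta)=0,\qquad P_{\mathcal E}s=\zeta-MX_2\theta,\\ \det(X^TWX)=\det(X_1^TWX_1)\det(X_2^TMX_2).\end{gathered} \tag{A.4}$$

Conditioning a Gaussian matrix on past answers is standard for matrix–vector queries. For fits, a determinant appears, as in the Kac–Rice formula.

**Lemma A.2.** *For $j\le k$ there is a set $I_j\subset\{1,\dots,j\}$, determined by $\mathcal T_j$, with $|I_j|=\dim\mathcal A_j=\dim\mathcal S_j$. Given $\mathcal T_j$, the law of $(\beta,Y)$ on $\mathbb R^p\times\mathcal E_j^q$ is proportional to*

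$$\prod_{i=1}^nf(y_i-x_i^T\beta)\;e^{-|Y|^2/2}\prod_{l\in I_j}\det(X^TW_lX)\;\Pi(d\beta)\,dY. \tag{A.5}$$

*Proof.* For $j=0$ this is Bayes' formula. For the next fit, use (A.4) with $X_2=Y$ and $\mathcal E=\mathcal E_j$. Then $M$ and $\zeta$ are determined by $\mathcal T_j$, and

$$\operatorname{rank}M\ge2p-2|I_j|=2q>q.$$

If $\zeta=0$, then $\theta=0$, the answer is determined by $\mathcal T_j$, and nothing changes.

Let $\zeta\ne0$. For almost every $Y$, the matrix $Y^TMY$ is invertible, $\theta\ne0$, and $\bar s=\zeta-MY\theta\ne0$. The answer carries the same information as $(\theta,\xi)$, where $\xi=Y\theta$.

Put $G(\theta,Y)=Y^T(\zeta-MY\theta)$. For fixed $\theta$, take an orthonormal basis that starts with $\theta/|\theta|$. In this basis,

$$Y=(\xi/|\theta|,\,Y'),\qquad G=(\xi^T\bar s/|\theta|,\;Y'^T\bar s),\qquad\bar s=\zeta-M\xi .$$

The first coordinate of $G$ depends only on $\xi$. At a zero of $G$, its derivative in the direction $\xi$ is $-\xi^TM\xi/|\theta|\ne0$. The other coordinates form a surjective linear map of $Y'$. So $G$ is a submersion in $Y$ at these zeros.

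Since $\partial G/\partial\theta=-Y^TMY$, the coarea formula represents $dY$ as $\det(Y^TMY)\,\delta_0(G)\,dY\,d\theta$, where $\delta_0$ is the Dirac mass. By the triangular form of $G$, this measure equals

$$\det(Y^TMY)\,dY'\,\Lambda(d\theta,d\xi).$$

Here $dY'$ is Lebesgue measure on $(\mathcal E_j\cap\bar s^\perp)^{q-1}=\mathcal E_{j+1}^{q-1}$, and $\Lambda$ is a $\sigma$-finite measure that absorbs the factor $|\bar s|^{1-q}$. Conditioning on $(\theta,\xi)$ and using (A.4) gives (A.5) with $I_{j+1}=I_j\cup\{j+1\}$. □

By (A.4), each determinant is a positive semidefinite quadratic form in any one column of $Y$. The next lemma handles such factors.

**Lemma A.3.** *Let $P\ge0$ be a polynomial of degree at most $2k$.*

*(a) Let $\nu$ be a log-concave probability measure, and suppose $\mu=P\nu$ is a probability measure. For every vector-valued polynomial $Q$ of degree at most 3,*

$$\|Q\|_{L^4(\mu)}\lesssim\|Q\|_{L^2(\nu)}\lesssim\|Q\|_{L^2(\mu)},\qquad\mu\{|Q|<\eta\|Q\|_{L^2(\mu)}\}\lesssim\eta^{1/6}.$$

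*(b) Let $m=Pm_0$ be a density on $\mathbb R$. If $m_0\ge\lambda m_0(x)$ on $[x+w/2,x+w]$ or on $[x-w,x-w/2]$, then $m(x)\lesssim(\lambda w)^{-1}\int_{x-w}^{x+w}m$.*

*Proof.* Carbery and Wright (2001, Theorems 7 and 8) show that a real polynomial $U$ of degree at most $d$ satisfies, in every dimension,

$$\|U\|_{L^4(\nu)}\le C^d\|U\|_{L^1(\nu)},\qquad\nu\{|U|<\eta\|U\|_{L^1(\nu)}\}\le Cd\,\eta^{1/d}.$$

Thus $\|P\|_{L^2(\nu)}\lesssim1$, and $\int|F|\,d\mu\lesssim\|F\|_{L^2(\nu)}$ for every function $F$. Taking $U=|Q|^2$ now gives the first norm bound and

$$\mu\{|Q|<\eta\|Q\|_{L^2(\nu)}\}\lesssim\eta^{1/6}.$$

These imply the rest of (a). For (b), expansion in Legendre polynomials on $[1/2,1]$ gives $P(0)\lesssim\int_{1/2}^1P$. Translate and rescale this inequality. □

Next we split $f$ into a regular part and two small edge parts. Compton and Schramm (2026) use a related splitting in their oracle lower bound.

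Fix $0<\delta\le1/4$, and let $\ell'$ be the right derivative of $\log f$. Let $(a_-,a_+)$ be the interior of the possibly unbounded interval on which $f>0$ and $|\ell'|\le1/\delta$. Outside this interval $f\le\delta|f'|$, so each tail has mass at most $\delta$. Hence $a_+-a_-\ge1-2\delta\ge2\delta$. Define

$$\chi_\delta(t)=\min\{1,\ (t-a_-)_+/\delta,\ (a_+-t)_+/\delta\},\qquad f_0=f\chi_\delta^2 .$$

Let $f_-$ and $f_+$ be the restrictions of $f-f_0$ to $t<a_-+\delta$ and to $t>a_+-\delta$. Then $f=f_-+f_0+f_+$, all three parts are log-concave, and $f_0$ is Lipschitz. Also, $\chi_\delta$ increases as $\delta$ decreases.

For $t\in(a_-,a_+)$ within distance $2\delta$ of an endpoint, put $\psi(t)=5/\{\delta\chi_\delta(t)\}$. For the other $t\in(a_-,a_+)$, put $\psi(t)=\max\{|\ell'(t-\delta)|,|\ell'(t+\delta)|\}$.

**Lemma A.4.**

*(a) $\int(f-f_0)+\delta^2\int f_0\psi^2\le CH^2(\delta)$.*

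*(b) If $f_0(t)>0$, $|x|\le\delta$ and $|x|\psi(t)\le1$, then $|\log f_0(t+x)-\log f_0(t)|\le|x|\psi(t)$.*

*(c) For each $t$ there is a sign $\sigma$ such that $f_-(t+\sigma x)\ge cf_-(t)$ for $0\le x\le\delta/4$. The same holds for $f_+$.*

*Proof.* For $t<a_-+2\delta$ we have $f(t-5\delta)\le f(t)/e$. This half-line therefore has mass at most $CH^2(5\delta)\le25CH^2(\delta)$, and the same holds at the right end.

On $(a_-,a_+)$, a step of length $\delta$ downhill multiplies $f$ by at most $e^{-\delta|\ell'|}$. Hence $\delta^2\int_{a_-}^{a_+}f\ell'^2\le CH^2(\delta)$. Where the second formula for $\psi$ applies, $f(t)\le ef(t\pm\delta)$. These facts prove (a).

For (b), near an endpoint $\chi_\delta$ stays above $\chi_\delta(t)/2$ along the step, so $|(\log f_0)'|\le\psi(t)$ along it. Elsewhere, use the monotonicity of $\ell'$. For (c), move right if $t\le a_-+\delta/2$ and left otherwise. □

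Suppose each row $i$ has a label in $\{-,0,+\}$, and write $f_{[i]}$ for the corresponding part of $f$. Let $J$ be the set of *edge rows*, those with a nonzero label. For a subspace $\mathcal S\subset\mathbb R^n$, define their leverage by

$$\operatorname{lev}(\mathcal S,J)=\sum_{i\in J}|P_{\mathcal S}e_i|^2.$$

For $r\in\mathbb R^n$ and $\rho\ge\delta$, consider a probability measure on $\mathcal E=\mathcal S^\perp$ of the form

$$\mu(dg)\propto P(g)\,e^{-|g|^2/2}\prod_if_{[i]}(\epsilon_i)\,dg,\qquad\epsilon=r-\rho g, \tag{A.6}$$

where $P$ is a product of at most $k$ positive semidefinite quadratic forms. Lemma A.3 applies to $\mu$. Write $\|\cdot\|$ for the $L^2(\mu)$ norm, and put

$$\Psi^2=\sum_{i\notin J}\psi(\epsilon_i)^2,\qquad K^2=(\rho/\delta)^2(1+|J|)+\rho^2\|\Psi\|^2+\|g_J\|^2. \tag{A.7}$$

Note that $K\ge1$. Derivatives in $g$ are taken within $\mathcal E$.

The next lemma is the core of the proof. Part (a) will limit the progress of the next fit, and part (b) will keep the leverage small after it.

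**Lemma A.5.** *Suppose $\operatorname{lev}(\mathcal S,J)\le1/2$ and $K<\infty$.*

*(a) Every polynomial map $F:\mathcal E\to\mathcal E$ of degree at most 3 satisfies*

$$|\mathrm E_\mu(\operatorname{div}F-g^TF)|\lesssim K\|F\|.$$

*(b) For $i\in J$ and $0<\delta'\le\delta$, we have $\mu\{\chi_{\delta'}(\epsilon_i)<1\}\lesssim(K\delta'/\rho)^{1/4}$.*

*Proof. Step 1: directions that move only one edge row.* Let the columns of $S$ be an orthonormal basis of $\mathcal S$. Let $S_0$ be $S$ with the rows in $J$ set to zero, so that $S_0^TS_0\succeq I/2$. For $i\in J$ put

$$d_i=e_i-S_0(S_0^TS_0)^{-1}S^Te_i,\qquad\sigma_i=|d_i-e_i|.$$

Then $d_i\in\mathcal E$ and $\sum_i\sigma_i^2\le1$. The $d_i$ are orthogonal to $\mathcal U=\{v\in\mathcal E:v_J=0\}$, and every $v\in\mathcal E$ decomposes as

$$v=P_{\mathcal U}v+\sum_{i\in J}v_id_i. \tag{A.8}$$

The Gram matrix of the $d_i$ has operator norm at most 2, so $\sum_i(d_i^Tg)^2\le4|g_J|^2$.

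For $d=d_i$, put $\kappa_d=\rho/\delta+\rho\sigma_i\Psi+|d_i^Tg|$. For a unit vector $d\in\mathcal U$, put $\kappa_d=\rho/\delta+\rho\Psi$. Then

$$\sum_{i\in J}\|\kappa_{d_i}\|^2\le CK^2,\qquad\|\kappa_d\|\le CK\ \text{ for unit }d\in\mathcal U. \tag{A.9}$$

Move from $g$ to $g+xd$, with $|x|\le1/\{4\kappa_d(g)\}$. For $d=d_i$, choose the sign of $x$ by Lemma A.4(c). For $d\in\mathcal U$, choose it so that $xd^Tg\le0$.

By Lemma A.4(b) and Cauchy–Schwarz, the product of the $f_0$ factors in (A.6) falls by at most a constant factor. So do the Gaussian factor and, when $d=d_i$, the factor of row $i$. The other edge rows do not move. By Lemma A.3(b), the conditional density $m_d$ of $\mu$ along lines in the direction $d$ satisfies

$$m_d(g)\lesssim\kappa_d(g). \tag{A.10}$$

*Step 2: derivatives of polynomials.* Let $Q$ be a real polynomial of degree at most 3. On any line, $|\partial_dQ|>\lambda|Q|$ can hold only within distance $3/\lambda$ of a complex root. This set has length at most $18/\lambda$. By (A.10),

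$$\mu\{|\partial_dQ|>\lambda|Q|\}\le\mu\{\kappa_d>10\|\kappa_d\|\}+C^k\|\kappa_d\|/\lambda .$$

Hence $|\partial_dQ|\lesssim\|\kappa_d\|\,|Q|$ with probability at least $0.9$. Each of the events $|Q|\le4\|Q\|$ and $\|\partial_dQ\|\lesssim|\partial_dQ|$ also has probability at least $0.9$, the second by Lemma A.3(a). The three events intersect, so

$$\|\partial_dQ\|\lesssim\|\kappa_d\|\,\|Q\|. \tag{A.11}$$

*Step 3: the polynomial factor.* Let $g^TVg$ be one factor of $P$, and let $d$ maximize $d^TVd$ over unit vectors in $\mathcal U$. (If $\mathcal U=\{0\}$, this step is void.) Then

$$|P_{\mathcal U}\nabla\log(g^TVg)|^2\le4\,d^TVd/g^TVg.$$

Applying (A.11) to the coordinates of $V^{1/2}g$ gives $d^TVd\lesssim K^2\,\mathrm E_\mu g^TVg$. Let $\mu'$ be (A.6) with this factor removed. By Lemma A.3(a),

$$\mathrm E_\mu(1/g^TVg)=1/\mathrm E_{\mu'}g^TVg\lesssim1/\mathrm E_\mu g^TVg.$$

Summing over the factors gives $\|P_{\mathcal U}\nabla\log P\|\lesssim K$.

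*Step 4: proof of (a).* Decompose $F$ by (A.8). By (A.9) and (A.11), the terms $F_id_i$ contribute at most

$$\sum_{i\in J}|\mathrm E_\mu(\partial_{d_i}F_i-F_i\,d_i^Tg)|\lesssim\sum_{i\in J}\|\kappa_{d_i}\|\,\|F_i\|\lesssim K\|F\|.$$

Along $\mathcal U$, the density (A.6) is locally Lipschitz with Gaussian decay, so we may integrate by parts. The term $P_{\mathcal U}F$ then contributes

$$-\mathrm E_\mu\Big[(P_{\mathcal U}F)^T\nabla\Big\{\log P+\sum_{i\notin J}\log f_0(\epsilon_i)\Big\}\Big].$$

The gradient of the sum has norm at most $\rho\Psi$. Step 3 and Cauchy–Schwarz complete the proof of (a).

*Step 5: proof of (b).* By symmetry, let row $i$ have label $-$. Let $a'$ be the endpoint $a_-$ at scale $\delta'$. The event in (b) is $\{\epsilon_i<a'+\delta'\}$, which is empty if $a'=-\infty$.

Put $\eta=K\delta'/\rho$. We may assume $\eta\le4^{-4}$. Put $w=\eta^{1/2}\rho/K=\eta^{-1/2}\delta'$. Discard the event $\kappa_{d_i}>K\eta^{-1/4}$, which has probability at most $C\eta^{1/2}$. By (A.10), the remaining probability that $\epsilon_i\in[a'-w,a'+\delta']$ is

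$$\lesssim K\eta^{-1/4}w/\rho=\eta^{1/4}.$$

Now suppose $\epsilon_i<a'-w$. Increasing $\epsilon_i$ by an amount in $[w/2,w]$ along $d_i$ is a move of the size allowed in Step 1. It multiplies $f_-(\epsilon_i)$ by at least $e^{w/(2\delta')}$. Apply Lemma A.3(b) with $\lambda=ce^{w/(2\delta')}$ and integrate along the line. The probability of this last case is $\lesssim e^{-w/(2\delta')}\le C\eta^{1/4}$. □

**Lemma A.6.** *Under the conditions of Lemma A.5, let $\Phi:\mathcal E\to\mathcal E$ be a homogeneous quadratic map with $g^T\Phi(g)\equiv0$ and Jacobian matrix $D\Phi$. Then*

$$\|D\Phi\|+\|\operatorname{div}\Phi\|\lesssim K\|\Phi\|.$$

*Proof.* Let $Q$ be a real homogeneous polynomial of degree $m\in\{1,2\}$. Its Laplacian $\Delta Q$ is constant, and $g^T\nabla Q=mQ$. Apply Lemma A.5(a) to $\nabla Q$ and to $Q\nabla Q$, and use Lemma A.3(a) to bound norms of products. This gives

$$|\Delta Q-m\mathrm E_\mu Q|\lesssim K\|\nabla Q\|,\qquad\big|\,\|\nabla Q\|^2+\Delta Q\,\mathrm E_\mu Q-m\|Q\|^2\big|\lesssim K\|Q\|\,\|\nabla Q\|.$$

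Together these imply $\|\nabla Q\|\lesssim K\|Q\|$. Summing over the coordinates of $\Phi$ bounds $\|D\Phi\|$.

Next apply Lemma A.5(a) to $L\Phi$, where $L=\operatorname{div}\Phi$ is linear. Since $g^T\Phi=0$,

$$\|L\|^2\lesssim\|\nabla L\|\,\|\Phi\|+K\|L\|\,\|\Phi\|\lesssim K\|L\|\,\|\Phi\|.\qquad\square$$

**Completion of the proof.** Put $\tau_j=\tau_j(n)$ and $\delta_j=B^{-kj}\tau_j$, where $B$ is a large absolute constant. The constants implicit in $\lesssim$ will not depend on $B$.

Take uniform variables $U_1,\dots,U_n$ on $(0,1)$, independent of each other and of everything else. Put

$$J_j=\{i:U_i>\chi_{\delta_j}(\epsilon_i)^2\}.$$

These sets decrease with $j$. At stage $j$, label the rows of $J_j$ by the side on which $\epsilon_i$ lies, and give the other rows label 0. Define

$$\Omega_j=\{\rho_j\ge\sqrt p\,\delta_j,\ \ \operatorname{lev}(\mathcal S_j,J_j)\le1/2\}.$$

The event $\Omega_0$ is certain. We claim that

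$$\Pr(\Omega_j\setminus\Omega_{j+1})\le1/(10k),\qquad0\le j<k. \tag{A.12}$$

Fix $j$ and work on $\Omega_j$. Write $\rho=\rho_j$, $\delta=\delta_j$, $J=J_j$ and $T=\max\{1,\sqrt nH(\tau_j)\}$, so that $\delta_{j+1}=B^{-k}\delta/T$. We say that a statement holds *typically* if it fails on a subset of $\Omega_j$ of probability at most $1/(100k)$. Reaching this level by Markov's inequality or Lemma A.3(a) costs only factors absorbed by $\lesssim$.

Choose the basis of $\mathcal A_j^\perp$ so that its first vector is the direction of $P_{\mathcal A_j^\perp}\beta$. Let $g$ be the first column of $Y$. Let $\mathcal F$ be generated by $\beta$, $\mathcal T_j$, the stage-$j$ labels and the other columns of $Y$.

By Lemma A.2, the law of $g$ given $\mathcal F$ has the form (A.6), with $r=y-XP_{\mathcal A_j}\beta$. Indeed, conditioning on the labels replaces each factor $f$ by $f_{[i]}$. The event $\Omega_j$ belongs to $\mathcal F$.

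*The size of $K$.* The set $J$ is independent of $X$, and $|g_J|^2\le\sum_{i\in J}|x_i|^2$. By Lemma A.4(a),

$$\mathrm E|J|+\delta^2\mathrm E\Psi^2+p^{-1}\mathrm E\sum_{i\in J}|x_i|^2\le CnH^2(\delta)\le CT^2.$$

Since $\rho^2\ge p\delta^2$ on $\Omega_j$, Markov's inequality shows that typically

$$K\lesssim T\rho/\delta. \tag{A.13}$$

*The progress of one fit.* Let $\gamma$ be another column of $Y$. Apply (A.4) to fit $j+1$ with $X_2=(g,\gamma)$, and put

$$\Phi(v)=(v^TMv)\zeta-(v^T\zeta)Mv .$$

Given $\beta$ and $\mathcal T_j$, this map involves neither $g$ nor $\gamma$. It satisfies $v^T\Phi(v)\equiv0$.

By Cramer's rule, the fitted coefficients $(\theta_g,\theta_\gamma)$ are a positive multiple of $(g^T\Phi(\gamma),\gamma^T\Phi(g))$. Comparing coefficients of $x^2$ in $(g+x\gamma)^T\Phi(g+x\gamma)=0$ gives

$$g^T\Phi(\gamma)=-\gamma^TD\Phi(g)\gamma.$$

The vector $X\beta$ does not involve $\gamma$. So, given $\beta$, $\mathcal T_j$, the labels and all other columns, $\gamma$ has a standard Gaussian density on $\mathcal E_j$ multiplied by a nonnegative polynomial of degree at most $2k$.

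Apply Markov's inequality and Lemma A.3(a) to $\gamma$. Then apply them, with Lemma A.6, to $g$ given $\mathcal F$. Outside an event of probability $1/(200k)$, we obtain

$$|\gamma^TD\Phi(g)\gamma|\lesssim|\operatorname{div}\Phi(g)|+|D\Phi(g)|\lesssim K|\Phi(g)|\lesssim K|\gamma^T\Phi(g)|.$$

That is, $|\theta_g|\lesssim K|\theta_\gamma|$. By Markov's inequality, this typically holds for at least half of the $q-1\ge p-k\ge p/(k+1)$ choices of $\gamma$.

Let $\theta$ be the coefficient vector of $Y$. If $\theta=0$, then $\rho_{j+1}=\rho$. Otherwise $\rho_{j+1}^2=\rho^2(1-\theta_g^2/|\theta|^2)$. In both cases, by (A.13),

$$\rho_{j+1}\gtrsim\rho\min(1,\sqrt p/K)\gtrsim\sqrt p\,\delta/T.$$

For large $B$, this gives $\rho_{j+1}\ge\sqrt p\,\delta_{j+1}$.

*The leverage after one fit.* Put $J'=\{i\in J:\chi_{\delta_{j+1}}(\epsilon_i)<1\}$, which contains $J_{j+1}$. On the $\mathcal F$-measurable event (A.13), Lemma A.5(b) gives

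$$\pi:=\max_i\mu(i\in J')\lesssim B^{-k/4}.$$

Now apply (A.4) with $X_2=g$, so that $M$ and $\zeta$ are $\mathcal F$-measurable. Put $\mathcal V=\mathcal S_j+\mathbb R\zeta$ and $v=P_{\mathcal V^\perp}Mg$. Then $\mathcal S_{j+1}\subset\mathcal V+\mathbb Rv$. With the convention $0/0=0$,

$$\operatorname{lev}(\mathcal S_{j+1},J_{j+1})\le\operatorname{lev}(\mathcal V,J')+|v_{J'}|^2/|v|^2 .$$

The first term on the right has $\mu$-expectation at most $k\pi$. Since $v$ is linear in $g$, Cauchy–Schwarz and Lemma A.3(a) give

$$\mathrm E_\mu|v_{J'}|^2\le\sqrt\pi\sum_i\|v_i\|_{L^4(\mu)}^2\lesssim\sqrt\pi\,\|v\|^2.$$

The same lemma shows that typically $|v|\gtrsim\|v\|$. After two more applications of Markov's inequality, the leverage is $\lesssim B^{-k/8}$, which is at most $1/2$ for large $B$. We have discarded fewer than ten events of probability $1/(100k)$, so (A.12) holds.

*Conclusion.* By (A.12), $\Pr(\rho_k\ge\sqrt p\,\delta_k)\ge0.9$. For $j=k$, the law (A.5) is unchanged when both $Y$ and $P_{\mathcal A_k^\perp}\beta$ change sign. This reflection preserves $\rho_k$ and moves $\beta$ by $2\rho_k$.

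Given $\mathcal T_k$ and $\rho_k$, we therefore have $|\hat\beta-\beta|\ge\rho_k$ with probability at least $1/2$. Hence

$$\Pr\{|\hat\beta-\beta|\ge B^{-k^2}\sqrt p\,\tau_k(n)\}\ge0.45>1/3,$$

which proves (2.3). □

### A.2 Proof of Theorem 2.2

We have $\eta_j\le C2^{k-j}\sqrt{p/n}$. The condition on $n$ therefore makes every $\eta_j$ smaller than any prescribed absolute constant. In particular, $h_j\le1/4$, $l_1>l_0$ and $m_j\ge2p$.

We choose a small constant $c_0$ below, and then $C_1$ large. We show by induction that, outside an event of probability $\sum_{i\le j}\pi_i\le1/5$,

$$|\hat\beta_j-\beta|\le c_0h_j,\qquad\text{and for }j\ge2,\qquad h_j\le C\eta_j\,h_{j-1}/H(h_{j-1}). \tag{A.14}$$

For $j=1$, use $\mathrm E|\hat\beta_1-\beta|^2=p/(m_1-p-1)$ and Markov's inequality.

For $j\ge2$, condition on the earlier batches. Write $h=h_{j-1}$ and $v=\beta-\hat\beta_{j-1}$, and drop the index $j$ from $m$, $\pi$ and $\eta$. A fresh residual $r=\epsilon+x^Tv$ has a log-concave density $\bar f\le1$. Let $\bar F$ be its distribution function.

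The variable $u_l=\bar F(t_l)$ has a beta law with mean $2^l/(m+1)$ and squared coefficient of variation at most $2^{-l}$. By Chebyshev's inequality, outside an event of probability $\pi/5$, all $u_l$ with $l_0\le l\le l_1$ lie within 10% of their means, for both signs of the residuals. Condition on such a first batch.

*The new bandwidth.* Suppose $\lambda=\log\{\bar f(t)/\bar f(t-h)\}\in(0,\infty]$. Log-concavity gives $\bar F(t-h)\le h\bar f(t)/\lambda$.

Moreover, $\bar f\le e\bar f(t)$ on $[t-h,t]$. Otherwise $\log\bar f$ would fall at rate at least $1/h$ on both sides of this interval, giving $\int\bar f\le3h<1$. Thus $\bar F(t)\le h\bar f(t)(e+1/\lambda)$, and

$$\{\bar f(t)^{1/2}-\bar f(t-h)^{1/2}\}^2\le\bar f(t)\min(1,\lambda)^2\le C\bar f(t)\min\{1,h\bar f(t)/\bar F(t)\}^2 .$$

The ratio $\bar f/\bar F$ is nonincreasing, and $\log(u_l/u_{l-1})\le1$. So the last minimum is at most $h/w_l$ for $t\ge t_l$.

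Integrate over the intervals cut out by the $t_l$, and treat the points with $\bar f(t)<\bar f(t-h)$ by reflection. If $\bar H$ denotes the analogue of $H$ for $\bar f$, we obtain

$$\bar H^2(h)\le C(h^2A+2^{l_0}/m)\le C(h^2A+\eta^2).$$

Lemma A.1 gives

$$H^2(t)\le(2t/h+4t^2/h^2)H^2(h)\qquad(t\ge0). \tag{A.15}$$

By convexity, the squared Hellinger distance between $f$ and $\bar f$ is at most $\mathrm EH^2(|x^Tv|)\le Cc_0H^2(h)$. For small $c_0$, the triangle inequality gives $H(h)\le2\bar H(h)$. Therefore

$$\frac{H(h)}{\eta h}\le C\Big(\frac{\sqrt A}\eta+\frac1h\Big)\le\frac C{h_j},$$

which is the second part of (A.14).

*The new error.* If $h_j=h$, there is nothing to prove. So let $h_j=C_1\eta/\sqrt A<h$. By symmetry, assume that (2.4) was used without negation.

Put $D=\mathrm E\varphi'(r)$. Then $|D|\ge\sum_l(u_l-u_{l-1})w_l^{-2}\ge cA$. Expanding the squares and using $u_{\min(l,l')}\le C2^{-|l-l'|/2}\sqrt{u_lu_{l'}}$ gives

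$$\mathrm E\varphi^2\le CA,\qquad\mathrm E\varphi'^2\le C\sum_lu_lw_l^{-4}\le CA/h^2.$$

Let $Z$ be the coordinate of $x$ along $v$, or any coordinate if $v=0$. Gaussian integration by parts gives

$$\mathrm E\,x\varphi(r)=Dv,\qquad \mathrm EZ^2\varphi^2=\mathrm E\varphi^2+2|v|\,\mathrm EZ\varphi\varphi'.$$

Consequently $D^2|v|^2\le\mathrm E\varphi^2$ and $\mathrm EZ^2\varphi^2\le2\mathrm E\varphi^2+4|v|^2\mathrm E\varphi'^2\le CA$. So the vector $\xi=x\{\varphi(r)-Dx^Tv\}$ has mean zero and $\mathrm E|\xi|^2\le CpA$.

Let $\bar\xi$ and $\hat\Sigma$ be the averages of $\xi$ and $xx^T$ over the second batch. Use Chebyshev's inequality and the standard bound $\Pr(\hat\Sigma\not\succeq I/4)\le e^{-cm}$, valid for $m\ge16p$. Outside an event of probability $\pi/2$,

$$|\bar\xi|\le C\eta\sqrt A,\qquad|\hat D-D|\le C\eta\sqrt A/h,\qquad\hat\Sigma\succeq I/4.$$

These constants do not depend on $C_1$. The middle bound is at most $CA/C_1\le|D|/2$ for large $C_1$. The fitted coefficient vector is $(Dv+\hat\Sigma^{-1}\bar\xi)/\hat D$. Its distance from $v$ is therefore at most $C\eta/\sqrt A\le c_0h_j$. This proves (A.14).

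Finally, apply (A.3) with $N=n/p$ and $\Gamma_j=C2^{k-j}$. Since $\tau_1(N)\ge cN^{-1/2}$, we also have $\lambda_1\le C2^{k-1}$. Hence

$$\lambda_k\le\prod_{i\ge0}(C2^i)^{2^{-i}},$$

which is an absolute constant. □

### A.3 Proof of Corollary 3.1

Put $a=1-\alpha/2$. By (A.2) and (3.1), $\tau_j(N)\asymp N^{-1/2}\tau_{j-1}(N)^a$. Since $a\le1/2$, it follows that $\tau_k(N)\asymp N^{-(1-a^k)/\alpha}$, with constants independent of $k$. Theorems 2.1 and 2.2 now give (a) for $k<p$.

Let $k_n=\lceil\log\log n/\log(1/a)\rceil$. When $p$ is at most a power of $\log n$, Theorem 2.2 applies with $k=k_n$. It gives

$$\mathcal R_p=\mathcal R_\infty\le\mathcal R_{k_n}=O\{(p/n)^{1/\alpha}\}.$$

For two parameters at distance $t\le1/2$, (A.15) bounds the squared Hellinger distance between the laws of the full sample by $CnH^2(t)$. The two-point method then bounds $\mathcal R_\infty$ below by a constant multiple of $n^{-1/\alpha}$. This completes (a) and proves the upper bound in (b).

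If $k<p$ and $\mathcal R_k\le C'(p/n)^{1/\alpha}$, Theorem 2.1 forces $a^k\log n=O(k^2+\log p)$. For any fixed $\varepsilon>0$ and large $n$, this is impossible when $k\le(1-\varepsilon)k_n$. This proves the lower bound in (b). □

## References

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* 70:428–434.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10:647–671.

Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B. (2020). The gradient complexity of linear regression. *Proc. Conf. Learning Theory*.

Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8:233–248.

Celentano, M., Montanari, A., Wu, Y. (2020). The estimation error of general first order methods. arXiv:2002.12903.

Compton, S., Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

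Compton, S., Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

He, X., Portnoy, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *Ann. Statist.* 20:2161–2167.

Janssen, P., Jurečková, J., Veraverbeke, N. (1985). Rate of convergence of one- and two-step M-estimators with applications to maximum likelihood and Pitman estimators. *Ann. Statist.* 13:1222–1229.

Kao, Y.-C., Xu, M., Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Proc. Conf. Learning Theory*.

Lovász, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30:307–358.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34:335–343.

Stone, C. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3:267–284.

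Wang, Q., Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Yao, W., Zhao, Z. (2013). Kernel density-based linear regression estimate. *Comm. Statist. Theory Methods* 42:4499–4512.

Yuan, A., De Gooijer, J. G. (2007). Semiparametric regression with kernel error model. *Scand. J. Statist.* 34:841–869.
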